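# Sharp conditions for clamping in the strongly coupled FitzHugh-Nagumo model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the large coupling limit of the all-to-all cubic FitzHugh-Nagumo network extends beyond concentrated initial conditions. We work on bounded time intervals, with independent and identically distributed initial states whose adaptation variable has a moment of order $1/3$. This is exactly what the strongly coupled mean-field equation needs in order to have a solution.

Apart from one explicit family of limit paths, we give a necessary and sufficient condition on the initial law for the mean-field voltage to be clamped. The limit is the single-neuron equation, with an extra leak current when the adaptation has tails of index $2/3$. We then construct one smooth initial density, with all moments of order less than one, for which every continuous function on $(0,\infty)$ is the limit of the voltage along some sequence of couplings.

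Finally, the network follows one deterministic single-neuron trajectory, however its size $n$ and coupling $J$ diverge, if and only if the initial law obeys the weak law of large numbers. For Cauchy data the two limits do not commute. We identify the limit in five regimes, with transitions at $J\asymp n^{2/3}$ and $J\asymp n^2$.

## 1. Introduction

Networks of neurons joined by electrical synapses, or gap junctions, are a basic example of collective dynamics in computational neuroscience. A gap junction carries a current proportional to the voltage difference between two cells. When the conductance is large, one expects the population to act as one cell and to be shielded from noise [12]. We ask for which initial states this picture is right, and what replaces it otherwise.

We consider $n$ FitzHugh-Nagumo (FhN) neurons, with voltages $v^i$ and adaptation variables $x^i$:
$$
\begin{cases}
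dv^i_t=\big(-N(v^i_t)-x^i_t+J(m(t)-v^i_t)\big)\,dt+\sigma\,dW^i_t,\\
dx^i_t=(bv^i_t-ax^i_t)\,dt+\sigma'J^{-1/2}\,dW'^i_t,
\end{cases}
\qquad m(t)=\frac1n\sum_{j=1}^n v^j_t. \tag{1.1}
$$
Here $N(v)=v(v-\lambda)(v-1)+I_{ext}$, $a>0$, $b,\sigma,\sigma'\ge0$, and the Brownian motions are independent. As $n\to\infty$, $m$ becomes an expectation, and the law $g$ of one neuron solves the mean-field equation [1, 10]
$$
\partial_tg=\partial_x\big((ax-bv)g\big)+\partial_v\big((N(v)+x+J(v-m))g\big)+\tfrac{\sigma^2}{2}\partial^2_{vv}g+\tfrac{\sigma'^2}{2J}\partial^2_{xx}g,\qquad m=\int vg. \tag{1.2}
$$

Quiñinao and Touboul [11] studied (1.2) with $\sigma=\sigma'=\sqrt2$ as $J\to\infty$. Their assumption (H) on the initial density includes the tail bound
$$
J^{-1}\log g^0(v,x)\le c_2-c_1(v^2+x^2). \tag{1.3}
$$
Using a Hopf-Cole transformation, they proved concentration along subsequences. They argued formally that the voltage is *clamped* on the solution of
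$$
\dot\alpha=-N(\alpha)-\beta,\qquad \dot\beta=b\alpha-a\beta \tag{1.4}
$$
issued from the mean of the initial law. They left open the need for (H), the uniqueness of the limit, and whether the limits $n\to\infty$ and $J\to\infty$ commute.

The positive theory has advanced considerably. Crevat, Faye and Filbet [7] treated a noiseless model with spatial structure. Blaustein and Filbet [5] removed the initial concentration and proved convergence with a rate, assuming uniform moment bounds, of order six for a cubic nonlinearity. Blaustein [3] obtained strong convergence, and Blaustein and Bouin [4] identified the Hopf-Cole limit for well-prepared data. Synchronization of finite Hodgkin-Huxley networks is studied in [6]. All these works give sufficient conditions for the expected behavior. We know of no earlier necessary condition on the initial law, nor of an initial law shown to produce a different limit.

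The obstruction comes from the cubic term. It overtakes the coupling for a neuron whose voltage is of order $J^{1/2}$, or whose adaptation is of order $J^{3/2}$. Such outliers form a vanishing fraction of the population, but each sends a very large current to the others. We show that they act on the rest of the network through three explicit terms: an initial kick, an applied current and a leak conductance. The errors are controlled uniformly in the initial state of each neuron, and this is what yields necessary conditions as well as sufficient ones.

Section 2 gives the setting and the results. Section 3 bounds the trajectory of one driven neuron, and section 4 computes the charge it sends to the network. Section 5 deduces a reduced equation for the common voltage. Section 6 analyzes this equation and proves the results.

## 2. The FitzHugh-Nagumo network with general initial data

### 2.1. Setting and definitions

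Translating $v$ by $v_*=(1+\lambda)/3$ and $x$ by $bv_*/a$, we assume from now on that
$$N(v)=v^3-\kappa v+I,\qquad \kappa>0.$$
Voltages are thus measured from the inflection point of the cubic. The parameters $a,b,\kappa,I,\sigma,\sigma'$ are fixed, and $J\ge\max(1,2\kappa)$. The hypoelliptic case $\sigma'=0$ is included.

The initial states are independent with law $\mu$, and independent of the noise. We write $(v,x)$ for one tagged neuron. The value $n=\infty$ stands for the mean-field system, that is, (1.1) with $m(t)=\mathbb Ev_t$. A solution must then satisfy $\int_0^T\mathbb E|v_t|\,dt<\infty$ for all $T$, and its law solves (1.2) weakly. The symbol $\langle\cdot\rangle$ denotes the average over neurons if $n<\infty$, and the expectation if $n=\infty$.

Our only standing assumption on $\mu$ is

**(M)** $\quad\mathbb E|x_0|^{1/3}<\infty$.

By Lemma 6 below, the mean-field system has a solution if and only if (M) holds.

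We say that the system is **clamped on** a path $\alpha\in C([0,\infty))$ if, for every $T$,
$$
\sup_{t\le T}\big|v_t-\alpha(t)-(v_0-\alpha(0))e^{-Jt}\big|\to0\quad\text{in probability}. \tag{2.1}
$$
The last term is the initial layer anticipated in [11]. The limit of $x_t$ then follows from its linear equation.

Let $h$ be the inverse function of $U\mapsto U+U^3$, and let $\tilde h=3h-2\arctan h$. Both are odd, and
$$
h'=\frac1{1+3h^2},\qquad X\tilde h'(X)=h(X),\qquad |h(X)|\le\min(|X|,|X|^{1/3}). \tag{2.2}
$$
We attach to $\mu$ two saturated means and a tail function:
$$
\mathsf V(s)=s\,\mathbb E\arctan(v_0/s),\qquad \mathsf X(s)=s\,\mathbb E\,\tilde h(x_0/s),\qquad \mathsf T(s)=s^{2/3}\,\mathbb P(|x_0|>s).
$$

### 2.2. Statement of the main results

In the three theorems, $\mu$ does not depend on $J$ or $n$. The first one describes the limits of the mean-field system.

**Theorem 1.** *Let $n=\infty$ and assume (M).*

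*(i) Suppose that the following limits exist and are finite as $s\to\infty$:*
$$
\mathsf V(s)\to\alpha_0,\qquad \mathsf X(s)\to\beta_0,\qquad \mathsf T(s)\to L. \tag{2.3}
$$
*Then, as $J\to\infty$, the system is clamped on the path $\alpha$ given by*
$$
\dot\alpha=-N(\alpha)-\beta-\tfrac32Le^{-2at/3}\alpha,\qquad\dot\beta=b\alpha-a\beta,\qquad(\alpha,\beta)(0)=(\alpha_0,\beta_0). \tag{2.4}
$$

*(ii) Conversely, suppose that the system is clamped on some $\alpha$ as $J\to\infty$, and that $e^{at/3}\alpha(t)$ is not constant. Then (2.3) holds. Moreover, $\alpha$ is the voltage of a solution of (1.4) if and only if $L=0$.*

*(iii) If both marginals of $\mu$ are even and $\mathsf T(s)\to\infty$, the system is clamped on $\alpha\equiv0$, whatever the input $I$.*

By dominated convergence, a finite first moment gives (2.3) with $L=0$ and with $(\alpha_0,\beta_0)$ the mean of $\mu$. Part (iii) shows that some exception is needed in (ii).

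For example, let $v_0$ be symmetric and let $x_0$ be symmetric stable of index $\nu$. The limit is (1.4) for $\nu>2/3$, and it acquires a leak for $\nu=2/3$. The voltage freezes at the inflection point for $1/3<\nu<2/3$, and there is no solution for $\nu\le1/3$.

Among integrability conditions, the first moment cannot be weakened at all. Just below it, the limits along subsequences obey no equation.

**Theorem 2.** *Let $\omega\ge1$ be a continuous function with $\omega(r)\to\infty$ as $r\to\infty$. There is a law $\mu$ with a smooth positive density, Gaussian in $v$, which satisfies (M) and*
$$\mathbb E\,\frac{|x_0|}{\omega(|x_0|)}<\infty,$$
*and has the following property for $n=\infty$. For every continuous $\alpha:(0,\infty)\to\mathbb R$ there is a sequence of couplings $J\to\infty$ along which $m\to\alpha$ locally uniformly on $(0,\infty)$, and $v\to\alpha$ locally uniformly in probability. The same $\mu$ works for all values of the parameters.*

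With $\omega(r)=\log(e+r)$, all moments of order less than one are finite.

We turn to the double limit. Let $\Pi,\Pi'$ be independent Poisson processes on $\mathbb R\setminus\{0\}$ with intensity $dy/(\pi y^2)$. For $\chi\in\{\arctan,h\}$ and $r\in[0,\infty]$, set
$$
\Sigma_\chi(r;\Pi)=\lim_{\delta\downarrow0}\sum_{y\in\Pi,\ |y|>\delta}r\,\chi(y/r).
$$
The summand is read as $0$ if $r=0$, and as $y$ if $r=\infty$. For $r=\infty$ the limit exists almost surely and is a standard Cauchy variable. Since $|r\chi(y/r)-y|\le|y|^3/r^2$ and $\sum_\Pi|y|^3<\infty$, it then exists for all $r$ and is continuous on $(0,\infty]$.

**Theorem 3.** *(i) Assume (M). The network is clamped on the solution of (1.4) issued from $(\alpha_0,\beta_0)$, along every sequence with $n\to\infty$ and $J\to\infty$, if and only if, as $s\to\infty$,*
$$
s\,\mathbb P(|v_0|+|x_0|>s)\to0,\qquad\mathbb E\big[v_0\mathbf 1_{|v_0|\le s}\big]\to\alpha_0,\qquad\mathbb E\big[x_0\mathbf 1_{|x_0|\le s}\big]\to\beta_0. \tag{2.5}
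$$

*(ii) Let $v_0,x_0$ be independent standard Cauchy variables. Let $n,J\to\infty$ with $J^{1/2}/n\to p$ and $J^{3/2}/n\to q$, where $p,q\in[0,\infty]$. Then $v$ converges in law, locally uniformly on $(0,\infty)$, to the path $\alpha$ given by*
$$
\dot\alpha=-N(\alpha)-\beta-e^{-at}\,\Sigma_h(qe^{at};\Pi'),\qquad\dot\beta=b\alpha-a\beta,\qquad(\alpha,\beta)(0)=\big(\Sigma_{\arctan}(p;\Pi),0\big).
$$
*If $0<q<\infty$, then almost surely $\alpha$ is not the voltage of any solution of (1.4).*

By the Kolmogorov-Feller theorem [8, VII.7], (2.5) holds if and only if the empirical means of the initial states converge in probability to $(\alpha_0,\beta_0)$. Writing $\mathcal C,\mathcal C'$ for independent standard Cauchy variables, part (ii) gives the following regimes.

| Coupling | Limit of the voltage |
|---|---|
| $J\ll n^{2/3}$ | (1.4) issued from $(0,0)$, as for $n=\infty$ |
| $J\asymp n^{2/3}$ | an FhN neuron driven by a random current |
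| $n^{2/3}\ll J\ll n^2$ | (1.4) issued from $(0,\mathcal C')$ |
| $J\asymp n^2$ | (1.4) issued from $(\Sigma_{\arctan}(p;\Pi),\mathcal C')$ |
| $J\gg n^2$ | (1.4) issued from $(\mathcal C,\mathcal C')$ |

Outliers also matter for laws with Gaussian tails, if these depend on $J$ as in [11]. The constant $c_2$ in (1.3) may grow like $J^{2/3}$, and no faster.

**Proposition 4.** *Let $n=\infty$ and $0<c_1\le1/4$. Consider tight families of initial densities satisfying (1.3) for large $J$, with $c_2=c_2(J)$.*

*(i) If $c_2(J)=O(J^{2/3})$ and the means converge to $(\alpha_0,\beta_0)$, the system is clamped on the solution of (1.4) issued from that point.*

*(ii) If $c_2(J)/J^{2/3}\to\infty$, there is such a family, with mean $(0,0)$ and converging to $\delta_{(0,0)}$, whose voltage converges to that of the solution of (1.4) issued from $(-1/4,0)$. The convergence is in probability, locally uniformly on $(0,\infty)$.*

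Three ideas in the proofs are borrowed. Comparison with an auxiliary cell that receives the common input is familiar from partial contraction theory [14]. The corrector of section 4 is a standard device in singular perturbations. Superposing blocks at widely separated scales is the method behind Doeblin's universal laws [8, XVII.9], and it has been used for the long-time behavior of evolution equations [13].

## 3. Uniform bounds for a driven neuron

In this section and the next, $(v,x)$ solves the two differential equations in (1.1) for an arbitrary $m\in L^1(0,T)$. The noise is additive and the drift is one-sided Lipschitz, so the solution is defined path by path. We compare it with the noiseless *reference neuron*
$$
\dot A=-N(A)-B+J(m-A),\qquad\dot B=bA-aB,\qquad A(0)=B(0)=0. \tag{3.1}
$$
We fix $M$ and work on an interval $[0,T']\subset[0,T]$ on which $|A|\le M$. All estimates are pathwise, so $m$ and $T'$ may be random.

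The noise enters through
$$
Z_t=\sigma\int_0^te^{-J(t-s)}dW_s,\qquad Z'_t=\frac{\sigma'}{\sqrt J}\int_0^te^{-a(t-s)}dW'_s,
$$
and we measure it by
$$
\zeta=1+J^{1/4}\sup_{[0,T]}(|Z|+|Z'|)+\sqrt J\int_0^T|Z|.
$$
Every moment of $\zeta$ is bounded uniformly in $J$. Indeed, $Z_t=J^{-1/2}O_{Jt}$ for an Ornstein-Uhlenbeck process $O$ whose law does not depend on $J$. Summing over unit intervals gives $\mathbb E\sup_{[0,JT]}|O|^k\le C_k(1+JT)$, which suffices for $k\ge4$. The other terms are immediate.

We write $X\lesssim Y$ if $X\le C\zeta^CY$, where $C$ depends only on $M$, $T$ and the fixed parameters. In particular, $C$ does not depend on $J$ or on $(v_0,x_0)$. We also set
$$
\hat z=\min(|z|,\sqrt J),\qquad r_0=\min(|x_0|/J,\sqrt J),\qquad\eta=\hat v_0/\sqrt J+r_0+J^{-1/4}.
$$

The deviation $u=v-A-Z$ satisfies $u(0)=v_0$ and
$$
\dot u=-Ju-N(A+Z+u)+N(A)-e^{-at}x_0-y,\qquad y(t)=b\int_0^te^{-a(t-s)}(u+Z)\,ds+Z'_t. \tag{3.2}
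$$
The field $m$ has disappeared from this equation. The quasi-static value of $u$ is
$$
w(t)=-\sqrt J\,h(J^{-3/2}e^{-at}x_0),\qquad\text{so that}\qquad Jw+w^3=-e^{-at}x_0 .
$$
Differentiating the last identity and using (2.2), we get
$$
|\dot w|\le a|w|,\qquad|w|\le\min(|x_0|/J,|x_0|^{1/3}),\qquad\hat w\le r_0\le|x_0|^{1/3}. \tag{3.3}
$$
Let $d=u-w$. The first bound in (3.3) gives $|w(s)|\le e^{aT}|w(t)|$ for $s,t\le T$. Hence
$$
|y(t)|\le C|w(t)|+C\zeta J^{-1/4}+b\int_0^t|d|. \tag{3.4}
$$

**Lemma 5.** *On $[0,T']$ we have $|d|\le\ell+P$. Here $\ell\ge0$ is nonincreasing, $\ell(0)\le|v_0|+|w(0)|$, $P$ is constant in time, and*
$$
\sqrt J\int_0^\infty\ell+P\lesssim\min(1,\eta).
$$
*Consequently*
$$
\int_0^{T'}|d|\lesssim\min(1,\eta),\qquad\int_0^{T'}\hat d\,(\hat d+\hat w)\lesssim\eta, \tag{3.5}
$$
$$
|v_t-A(t)|\lesssim|w(0)|+\eta+\frac1{t\sqrt J}. \tag{3.6}
$$
*Moreover, if $|v_0|+|x_0|+\zeta\le R$, then*
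$$
|v_t-A(t)-v_0e^{-Jt}|\le C_RJ^{-1/4}. \tag{3.7}
$$

*Proof.* Put $\bar v=A+Z+w$. Equation (3.2) reads
$$
\dot d=-(J-\kappa+3\bar v^2+3\bar vd+d^2)\,d-\big[N(\bar v)-N(A)-w^3\big]-y-\dot w .
$$
The form $3\bar v^2+3\bar vd+d^2$ is at least $\frac34\bar v^2$, and also at least $\frac14d^2$. The damping coefficient is therefore at least $\Gamma+d^2/8$, where $\Gamma=J/2+3\bar v^2/8$.

The cubic terms in $w$ cancel in the bracket, so it is $\lesssim1+w^2$ in absolute value. Since $|\bar v-w|\lesssim1$, we have $J+w^2\lesssim\Gamma$. We also have
$$\frac{1+w^2}{J+w^2}\le\frac1J+\frac{r_0}{\sqrt J}.$$
Together with (3.3) and (3.4), these bounds give, almost everywhere,
$$
\frac{\mathrm d}{\mathrm dt}|d|\le-\Gamma|d|-\frac{|d|^3}8+\Gamma\Big(P_0+\frac{2b}J\int_0^t|d|\Big),
$$
with a constant $P_0\lesssim1/J+r_0/\sqrt J$.

Let $\ell$ solve $\dot\ell=-J\ell/2-\ell^3/8$ with $\ell(0)=|d(0)|$. For fixed $t$, the function $\ell+P_0+\frac{2b}J\int_0^t|d|$ is a supersolution on $[0,t]$. Thus
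$$
|d(t)|\le\ell(t)+P_0+\frac{2b}J\int_0^t|d|.
$$
Separating variables gives
$$
\sqrt J\int_0^\infty\ell=4\arctan\frac{\ell(0)}{2\sqrt J}\le C\min(1,\eta).
$$
Gronwall's lemma now yields $\int_0^{T'}|d|\lesssim1$. We may therefore take $P\lesssim1/J+r_0/\sqrt J\lesssim\min(1,\eta)$.

The bounds (3.5) follow from $\hat d^{\,2}\le2\sqrt J\ell+2P^2$ and $\hat d\,\hat w\le\sqrt J\ell+Pr_0$. For (3.6), use $t\ell(t)\le\int_0^\infty\ell$.

Finally, if $|v_0|+|x_0|+\zeta\le R$, then $u$ and $y$ are bounded by a constant $C_R$. Equation (3.2) becomes $\dot u=-Ju+O(1)$. Since $|Z|\le RJ^{-1/4}$, we obtain (3.7). ∎

**Lemma 6.** *The mean-field system has a solution if and only if (M) holds, and the solution is then unique.*

*Proof.* Take any deterministic $m\in L^1(0,T)$, and let $M=\sup_{[0,T]}|A|$. By (3.5), $\int_0^T|v-w|\lesssim1$. At fixed $J$, $\int_0^T|w|$ is of exact order $|x_0|^{1/3}$ for large $|x_0|$. Hence $\mathbb E\int_0^T|v|$ is finite if and only if (M) holds.

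Now drive the same neuron, with the same initial state and noise, by two fields $m$ and $m'$. Since $N'\ge-\kappa$,
$$
|v_t-v'_t|+|x_t-x'_t|\le Je^{CT}\int_0^t|m-m'|.
$$
Under (M), some iterate of the map $m\mapsto\mathbb Ev$ is thus a contraction of $L^1(0,T)$. ∎

## 4. The charge sent through the gap junctions

We define the kick, the current and the conductance due to one neuron by
$$
k_J(t,v_0)=\sqrt J\,\big(\theta(0)-\theta(t)\big),\qquad\theta(t)=\arcsin\Big(e^{-Jt}\frac{v_0}{\sqrt{J+v_0^2}}\Big),
$$
$$
f_J(t,x_0)=J^{3/2}h(J^{-3/2}e^{-at}x_0),\qquad\gamma_J(t,x_0)=J\,\psi(J^{-3/2}e^{-at}x_0),\qquad\psi=1-h'.
$$
Note that $\theta(0)=\arctan(v_0/\sqrt J)$ and $\dot\theta=-J\tan\theta$. In terms of $w$, we have $f_J=-Jw$ and $\gamma_J=3Jw^2/(J+3w^2)$.

The next estimate is the core of the paper. It holds for every initial state.

**Proposition 7.** *For $t\le T'$,*
$$
\Big|J\int_0^t(v-A)\,ds-k_J(t,v_0)+\int_0^t\big(f_J(s,x_0)+\gamma_J(s,x_0)A(s)\big)\,ds-\sigma W_t\Big|\lesssim\eta .
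$$

*Proof.* We have $J\int_0^tZ=\sigma W_t-Z_t$ and $|Z_t|\lesssim\eta$. It remains to compute $J\int_0^tu$.

**Step 1 (An exact identity).** Set
$$
Q(r,w)=J+r^2+rw+w^2\ge J+\tfrac12(r^2+w^2),\qquad\Phi(u,w)=\int_w^u\frac{J\,dr}{Q(r,w)} .
$$
Write $Q=Q(u,w)$ and $\mathcal R=N(A+u+Z)-N(A+u)$. Equation (3.2) becomes
$$
\dot u=-(u-w)Q-3Au^2-N'(A)u-\mathcal R-y .
$$
Multiplying by $J/Q$ gives
$$
Ju=Jw-\frac{\mathrm d}{\mathrm dt}\Phi(u,w)-A\,\frac{3Ju^2}Q-\frac JQ\big(N'(A)u+\mathcal R+y\big)+\partial_w\Phi\;\dot w. \tag{4.1}
$$

**Step 2 (Integrated errors).** The lower bound on $Q$ gives
$$J|u|/Q\le\hat u,\qquad J|w|/Q\le\hat w,\qquad Ju^2/Q\le2\hat u^2.$$
We also have $\hat u\le\hat w+\hat d$.

The function $r\mapsto Jr^2/Q(r,w)$ takes values in $[0,2J]$, and its derivative is bounded by $C\hat r$. Using the mean value theorem when $|d|\le\sqrt J$, and the bound $2J$ otherwise, we get
$$
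\Big|\frac{3Ju^2}Q-\gamma_J\Big|\le C\,\hat d\,(\hat d+\hat w).
$$

Next, $|\mathcal R|\le C|Z|(1+Z^2+u^2)$ and $\hat w^2\le\sqrt Jr_0$. With (3.4), this gives
$$
\frac JQ\big|N'(A)u+\mathcal R+y\big|\lesssim r_0+|d|+\hat d^{\,2}+\sqrt J|Z|\,r_0+J^{-1/4}+\int_0^{T'}|d| .
$$

Finally, $|\partial_wQ(r,w)|\le CQ(r,w)^{1/2}$. For all real $u$ and $w$, therefore,
$$
|\partial_w\Phi|\le\frac J{Q(w,w)}+CJ\int_{\mathbb R}Q(r,w)^{-3/2}dr\le\frac{CJ}{J+w^2}. \tag{4.2}
$$
By (3.3), $|\partial_w\Phi\,\dot w|\le Cr_0$.

By (3.5) and the definition of $\zeta$, each of these three errors has integral $\lesssim\eta$ over $[0,T']$.

**Step 3 (The boundary term).** We claim that
$$
|\Phi(u(t),w(t))-\sqrt J\,\theta(t)|\lesssim\eta\qquad\text{for }t\le T'. \tag{4.3}
$$
Both terms are bounded by $C\sqrt J$. This proves the claim when $|x_0|\ge J^{3/2}$, since then $\eta\ge\sqrt J$.

Suppose that $|x_0|<J^{3/2}$, so that $|x_0|=Jr_0$ and $|w|\le r_0$. By (4.2), $|\Phi(u,w)-\Phi(u,0)|\le Cr_0$. Moreover $\Phi(u,0)=\sqrt J\vartheta$, where $\vartheta=\arctan(u/\sqrt J)$, and
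$$
\sqrt J\,\dot\vartheta=-J^{3/2}\tan\vartheta-\frac J{J+u^2}\big(e^{-at}x_0+3Au^2+N'(A)u+\mathcal R+y\big).
$$
The last term is $\lesssim Jr_0+1+\hat u^2$ in absolute value. Lemma 5 gives $\hat u\le\hat v_0+2r_0+P\lesssim\sqrt J\eta$, so $\hat u^2\le\sqrt J\hat u\lesssim J\eta$. That term is thus $\lesssim J\eta$. Since $\vartheta(0)=\theta(0)$ and $\tan'\ge1$, it follows that
$$
\sqrt J\,|\vartheta(t)-\theta(t)|\lesssim\int_0^te^{-J(t-s)}J\eta\,ds\le\eta .
$$
This proves (4.3). Integrating (4.1) completes the proof. ∎

We will use the following properties of the three kernels.

**Lemma 8.** *For each $J$ and $t$, there is a positive measure $\varpi$ on $[\sqrt J,\infty)$, of mass $1-e^{-Jt}$, such that for all $v$*
$$
k_J(t,v)=\int s\arctan(v/s)\,\varpi(ds). \tag{4.4}
$$
*Moreover,*
$$
|\partial_tk_J|\le Je^{-Jt}|v|,\qquad|k_J(\infty,v)-k_J(t,v)|\le2\sqrt Je^{-Jt},\qquad|f_J|\le e^{-at}|x|, \tag{4.5}
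$$
$$
|k_J-(1-e^{-Jt})v|\le\frac{|v|^3}J,\qquad|f_J-e^{-at}x|\le\frac{|x|^3}{J^3},\qquad0\le\gamma_J(t,x)\le\gamma_J(0,x)\le\frac{3x^2}{J^2}. \tag{4.6}
$$

*Proof.* Let $t>0$, $\rho=e^{-Jt}$ and $z=v^2/J$. Direct differentiation gives
$$
\partial_vk_J=\frac1{1+z}\Big(1-\frac\rho{\sqrt{1+(1-\rho^2)z}}\Big).
$$
Let $\xi=(1-\rho^2)\sin^2\varphi$, with $\varphi$ uniform on $(0,\pi/2)$. Then
$$\mathbb E(1+\xi z')^{-1}=(1+(1-\rho^2)z')^{-1/2}\qquad\text{for all }z'\ge-1.$$
Using this at $z'=-1$ and at $z'=z$, we find
$$
\partial_vk_J=\frac\rho{1+z}\,\mathbb E\Big[\frac1{1-\xi}-\frac1{1+\xi z}\Big]=\mathbb E\Big[\frac{\rho\,\xi}{1-\xi}\cdot\frac1{1+\xi z}\Big].
$$
Integrating in $v$ gives (4.4), with $s=\sqrt{J/\xi}$ and weight $\rho\xi/(1-\xi)$. This weight has mean $1-\rho$.

For (4.5), use $\partial_tk_J=J^{3/2}\tan\theta$, $|\tan\theta(t)|\le\rho|\tan\theta(0)|$, $|\theta(t)|\le\pi\rho/2$ and (2.2). For (4.6), use (4.4) and the bound $|\chi(X)-X|\le|X|^3$ for $\chi=\arctan,h$. Note also that $\psi=3h^2/(1+3h^2)$ increases with $|X|$ and is at most $3X^2$. ∎

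## 5. The large coupling limit

### 5.1. Stability of the reduced equation

We write $\|\cdot\|$ for the supremum norm on $[0,T]$, and $\int\!F$ for the function $t\mapsto\int_0^tF$. We also put $B_\alpha(t)=b\int_0^te^{-a(t-s)}\alpha(s)\,ds$. Given continuous functions $\Lambda$ and $G\ge0$, consider the equation
$$
\alpha=\Lambda-\int\big(N(\alpha)+B_\alpha+G\alpha\big). \tag{5.1}
$$

**Lemma 9.** *Equation (5.1) has a unique continuous solution $\mathcal S(\Lambda,G)$ on $[0,T]$. It satisfies*
$$
\|\mathcal S(\Lambda,G)-\mathcal S(\Lambda',G)\|\le C_T\|\Lambda-\Lambda'\|,\qquad\|\mathcal S(\Lambda,G)\|\le C_T(1+\|\Lambda\|),
$$
*with $C_T$ independent of $\Lambda$, $\Lambda'$ and $G$. The same bounds hold on any $[0,T']\subset[0,T]$. The map $\mathcal S$ is jointly continuous.*

*Proof.* The difference $\Delta=\alpha-\alpha'$ of two solutions satisfies $\Delta=r-\int\!c\Delta$, where
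$$
c=G+\alpha^2+\alpha\alpha'+\alpha'^2\ge0,\qquad r=\Lambda-\Lambda'+\int(\kappa\Delta-B_\Delta).
$$
The function $Y=\int\!c\Delta$ solves $\dot Y=c(r-Y)$ with $Y(0)=0$. Thus $|Y(t)|\le\sup_{[0,t]}|r|$, and $|\Delta(t)|\le2\sup_{[0,t]}|r|$. Gronwall's lemma gives the first bound.

The zero function is the solution for $\Lambda'(t)=It$. This gives the second bound, so local solutions are global.

Finally, $\alpha=\mathcal S(\Lambda,G)$ also equals $\mathcal S(\Lambda+\int(G'-G)\alpha,\,G')$. With the first bound, this gives joint continuity. ∎

### 5.2. Reduction of the network

We return to $m=\langle v\rangle$ and set
$$
K(t)=\langle k_J(t,v_0)\rangle,\qquad K_\infty=K(\infty),\qquad F(t)=\langle f_J(t,x_0)\rangle,\qquad G(t)=\langle\gamma_J(t,x_0)\rangle .
$$
These quantities depend only on the initial data.

A sequence of triples $(n,J,\mu)$ is called *admissible* if:

- $J\to\infty$ and $n\to\infty$, the value $n=\infty$ being allowed;
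- the laws $\mu$ satisfy (M) and form a tight family;
- $\mathbb E\eta\to0$.

For a fixed law satisfying (M), the last condition is automatic. Indeed, $\eta\to0$ pointwise and $\eta\le2+|x_0|^{1/3}$.

We write $o_P(1)$ for a process whose norm $\|\cdot\|$ tends to $0$ in probability.

**Proposition 10.** *Consider an admissible sequence, and let $\bar A=\mathcal S(K-\int\!F,G)$. If any one of $\|A\|$, $\|\bar A\|$, $\|v\|$ is tight, then*
$$
A=K-\int\big(N(A)+B_A+F+GA\big)+o_P(1), \tag{5.2}
$$
$$
A=\bar A+o_P(1),\qquad v=A+v_0e^{-Jt}+o_P(1). \tag{5.3}
$$

*Proof.* Fix $M$. Let $T_M$ be the first time at which $|A|=M$, or $T$ if this does not happen earlier. By (3.1),
$$
A=-\int\big(N(A)+B_A\big)+\Big\langle J\int(v-A)\Big\rangle .
$$
Average Proposition 7 over the neurons. On $[0,T_M]$, the error in (5.2) is at most
$$C\langle\zeta^C\eta\rangle+\sigma\|\langle W\rangle\|.$$
The noise is independent of the initial data, so this has expectation $O(\mathbb E\eta+n^{-1/2})$, which tends to $0$.

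Lemma 9 then gives the first relation in (5.3) on $[0,T_M]$. The second follows on the same interval from (3.7), since $(v_0,x_0,\zeta)$ is tight.

On the event $\{T_M<T\}$ we therefore have
$$\|A\|\ge M,\qquad\|\bar A\|\ge M-o_P(1),\qquad2\|v\|\ge M-o_P(1).$$
Under any of the three assumptions, $\limsup\mathbb P(T_M<T)$ tends to $0$ as $M\to\infty$. The relations thus hold on $[0,T]$. ∎

**Corollary 11.** *Consider an admissible sequence along which $\|K\|$, $\|\int\!F\|$ and $G(0)$ are tight. Let $\alpha^J=\mathcal S(K_\infty-\int\!F,G)$. Then*
$$
v=\alpha^J+v_0e^{-Jt}-(K_\infty-K)+o_P(1). \tag{5.4}
$$
*In particular:*

*(a) $v-\alpha^J\to0$ in probability, locally uniformly on $(0,T]$. If $n=\infty$ and $\mu$ is fixed, then also $m-\alpha^J\to0$ locally uniformly on $(0,T]$.*

*(b) The system is clamped on the solution of (2.4) if, for every $T$,*
$$
K=\alpha_0(1-e^{-Jt})+o_P(1),\qquad\int\!F=\frac{\beta_0}a(1-e^{-at})+o_P(1),\qquad G=\tfrac32Le^{-2at/3}+o_P(1). \tag{5.5}
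$$

*Proof.* By Lemma 9, $\|\bar A\|$ is tight, so Proposition 10 applies.

Let $D=K_\infty-K$. By (4.5), $|D(t)|\le2\sqrt Je^{-Jt}$. Hence $\|D\|\le2\|K\|+|D(T)|$ is tight, and $\int_0^T|D|\le2/\sqrt J$. Since $\|G\|=G(0)$ is tight, $\bar A+D$ solves (5.1) with $\Lambda=K_\infty-\int\!F+o_P(1)$. Lemma 9 gives $\bar A+D=\alpha^J+o_P(1)$, and (5.4) follows.

The first assertion in (a) is now immediate. For the second, take expectations in (3.6). We have $\mathbb E|w(0)|\to0$ by (3.3) and dominated convergence. Part (b) follows from (5.4) and the continuity of $\mathcal S$, with $\beta=B_\alpha+\beta_0e^{-at}$. ∎

## 6. Characterization of the limits, universality and order of limits

### 6.1. Identification of the mean-field limits

Let $\mathsf G(s)=s^{2/3}\,\mathbb E\psi(x_0/s)$. For $n=\infty$, the definitions and (2.2) give
$$
K_\infty=\mathsf V(\sqrt J),\qquad a\int_t^\infty F=e^{-at}\,\mathsf X(J^{3/2}e^{at}),\qquad G(t)=e^{-2at/3}\,\mathsf G(J^{3/2}e^{at}). \tag{6.1}
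$$
Since $|\tilde h(X)|\le3|X|^{1/3}$, assumption (M) gives $\mathsf X(s)=O(s^{2/3})$.

**Lemma 12.** *We have $\mathsf G\ge\psi(1)\mathsf T$, and*
$$e^{-2\tau}\mathsf G(s)\le\mathsf G(se^\tau)\le e^\tau\mathsf G(s)\qquad\text{for }\tau\ge0.$$
*For finite $L$, $\mathsf T(s)\to L$ if and only if $\mathsf G(s)\to\frac32L$.*

*Proof.* The inequalities follow from $0\le X\psi'(X)\le2\psi(X)$. By Fubini's theorem,
$$
\mathsf G(s)=\int_0^\infty\mathsf T(sX)\,X^{-2/3}\psi'(X)\,dX. \tag{6.2}
$$
For $\operatorname{Re}z=2/3$, an integration by parts and the substitution $X=U+U^3$ give
$$
\int_0^\infty X^{-z}\psi'(X)\,dX=3z\int_0^\infty\frac{U^{1-z}\,dU}{(1+U^2)^{1+z}}=\frac{\Gamma(1-z/2)\,\Gamma(1+3z/2)}{\Gamma(1+z)},
$$
where $\Gamma$ is now Euler's function. This equals $3/2$ at $z=2/3$ and has no zero on that line. If $\mathsf T\to L$, dominated convergence in (6.2) gives $\mathsf G\to\frac32L$.

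For the converse we use Wiener's Tauberian theorem [9, Ch. II]. It concerns a bounded function $\phi$ and a kernel $k\in L^1(\mathbb R)$ whose Fourier transform has no real zero. If $k*\phi\to L\int k$ at $+\infty$, the theorem says that the same holds for every kernel in $L^1(\mathbb R)$.

Suppose that $\mathsf G\to\frac32L$. Then $\phi(\tau)=\mathsf T(e^\tau)$ is bounded, and (6.2) is a convolution of this kind. Hence $\delta^{-1}\int_\tau^{\tau+\delta}\phi\to L$ for each $\delta>0$. Monotonicity of the tail gives $\phi(\tau+r)\le e^r\phi(\tau)$ for $r\ge0$. Thus
$$e^{-\delta}L\le\liminf\phi\le\limsup\phi\le e^\delta L,$$
and we let $\delta\to0$. ∎

*Proof of Theorem 1.*

**Step 1 (Sufficiency).** Assume (2.3). By (4.4),
$$\|K-\alpha_0(1-e^{-Jt})\|\le\sup_{s\ge\sqrt J}|\mathsf V(s)-\alpha_0|\to0.$$
Fubini's theorem applies here because the integrand in (4.4) has the sign of $v$, and $k_J$ is bounded. The other two conditions in (5.5) follow from (6.1) and Lemma 12. Corollary 11 gives (i).

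**Step 2 (Separating the leak from the current).** Assume the hypotheses of (ii). Then $\|v\|$ is tight, so Proposition 10 gives $\|A-\alpha+\alpha(0)e^{-Jt}\|\to0$. By (5.2), for each $t>0$,
$$
K_\infty-\int_0^t(F+GA)\quad\text{has a finite limit as }J\to\infty. \tag{6.3}
$$
Put $z_J(t)=e^{at/3}A(t)$. It converges to $z(t)=e^{at/3}\alpha(t)$, locally uniformly on $(0,\infty)$.

Take the difference of (6.3) at times $t$ and $t+\delta$, multiply by $e^{at}$, and use (6.1). For fixed $t,\delta>0$, we find that
$$
\frac{\mathsf X(s)-e^{-a\delta}\mathsf X(se^{a\delta})}a+\int_0^\delta e^{-ar}\,\mathsf G(se^{ar})\,z_J(t+r)\,dr,\qquad J=(se^{-at})^{2/3}, \tag{6.4}
$$
has a finite limit as $s\to\infty$.

The first term does not depend on $t$. Choose $t_1,t_2>0$ with $z_*=z(t_1)-z(t_2)>0$, and subtract the two expressions (6.4) at the same $s$. By Lemma 12 and the continuity of $z$, the difference has the form
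$$
\delta z_*\,\mathsf G(s)\,\big(1+\epsilon(s,\delta)\big),\qquad\lim_{\delta\to0}\,\limsup_{s\to\infty}|\epsilon(s,\delta)|=0 .
$$
It has a finite limit for each $\delta$. Taking one small $\delta$ shows that $\limsup\mathsf G<\infty$. Letting $\delta\to0$ shows that $\limsup\mathsf G=\liminf\mathsf G$. By Lemma 12, $\mathsf T$ has a finite limit $L$.

**Step 3 (The two means).** The integral in (6.4) now converges. Taking $\delta=1$, the function $D(s)=\mathsf X(s)-e^{-a}\mathsf X(se^a)$ has a finite limit. Since $\mathsf X(s)=O(s^{2/3})$, telescoping gives
$$\mathsf X(s)=\sum_{j\ge0}e^{-aj}D(se^{aj}).$$
Hence $\mathsf X$ has a finite limit. The integral in (6.3) then converges, and so does $K_\infty=\mathsf V(\sqrt J)$. This proves (2.3).

By (i), $\alpha$ solves (2.4), which is (1.4) when $L=0$. Conversely, suppose that $\alpha$ also solves (1.4), with initial adaptation $\beta_0'$. Subtracting the equations gives $\frac32Lz(t)=\beta_0'-\beta_0$. As $z$ is not constant, $L=0$.

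**Step 4 (Infinite leak).** In case (iii), $K=F=0$ because the kernels are odd. By Lemma 9, $\bar A=\mathcal S(0,G)$ is bounded uniformly in $J$. It therefore solves $\dot{\bar A}=-G\bar A+O(1)$ with $\bar A(0)=0$. Since $G$ is nonincreasing, $\|\bar A\|\le C/G(T)$. This tends to $0$ by (6.1) and Lemma 12, and Proposition 10 concludes the proof. ∎

### 6.2. A universal initial law

*Proof of Theorem 2.*

**Step 1 (Available currents).** Let $\mathcal V$ be the set of finite sums
$$
\phi(z)=\sum_jc_j\,h(X_jz),\qquad c_j>0,\qquad\sum_jc_jX_j=0 .
$$
Since $h$ is odd, $\mathcal V$ is a vector space. We claim that it is dense in $C_0=\{\phi\in C([0,1]):\phi(0)=0\}$.

Let $\nu$ be a finite signed measure on $[0,1]$ that annihilates $\mathcal V$. For $X>0$, the function $X^{-1}h(Xz)-h(z)$ belongs to $\mathcal V$. So $X^{-1}\int h(Xz)\,\nu(dz)$ does not depend on $X$. By Lagrange inversion, for small $X$,
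$$
h(X)=\sum_{j\ge0}\frac{(-1)^j}{2j+1}\binom{3j}jX^{2j+1}.
$$
No coefficient vanishes, so $\int z^{2j+1}\nu(dz)=0$ for all $j\ge1$. Polynomials in $z^2$ are dense in $C([0,1])$, hence $z^3\nu=0$. Thus $\nu$ is carried by $\{0\}$, and the Hahn-Banach theorem proves the claim.

Fix a sequence $\phi_k(z)=\sum_jc_{kj}h(X_{kj}z)$, $k\ge1$, of elements of $\mathcal V$ that is dense in $C_0$. Each $\phi_k(z)$ is $O(z^3)$ at $0$ and $O(z^{1/3})$ at infinity. Therefore
$$
\epsilon_k(r)=r^{-1}\sup_{0\le z\le1}|\phi_k(rz)|
$$
tends to $0$ both as $r\to0$ and as $r\to\infty$.

**Step 2 (Construction).** Let $\xi$ be a standard Gaussian variable, and let $\Omega(x)=|x|/\omega(|x|)+|x|^{3/4}$. Then $\Omega(x)=o(|x|)$ at infinity. We can thus choose $s_k\uparrow\infty$ inductively, with $s_k$ so large that each of the quantities
$$
\sum_j\frac{c_{kj}}{s_k}\Big(1+\mathbb E\,\Omega(s_kX_{kj}+\xi)\Big),\qquad\sum_{l<k}\epsilon_l(s_l/s_k),\qquad\max_{l<k}\epsilon_k(s_k/s_l)
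$$
is at most $2^{-k}$.

Let the law of $Y$ put mass $c_{kj}/s_k$ at each point $s_kX_{kj}$, and the remaining mass at $0$. Set $x_0=Y+\xi$ and let $v_0$ be standard Gaussian, with $Y,\xi,v_0$ independent.

The resulting density is smooth and positive, and $\mathbb E\,\Omega(x_0)<\infty$. In particular (M) holds and $\mathsf T\to0$, so $G(0)\to0$. By symmetry, $K=0$.

**Step 3 (The current at the chosen couplings).** We have
$$
s_k\,\mathbb E\,h(zY/s_k)=\sum_l\frac{s_k}{s_l}\,\phi_l\Big(\frac{s_l}{s_k}z\Big).
$$
For $z\in[0,1]$, this differs from $\phi_k(z)$ by at most $2^{1-k}$. Since $\xi$ is centered and $h''$ is bounded, replacing $Y$ by $Y+\xi$ changes the left side by $O(1/s_k)$. At the coupling $J_k=s_k^{2/3}$ we thus have
$$
\sup_{t\ge0}|F(t)-\phi_k(e^{-at})|\to0\qquad(k\to\infty).
$$
Hence every continuous function on $[0,T]$ is the uniform limit of $F$ along a subsequence of $(J_k)$.

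**Step 4 (Conclusion).** Let $\alpha\in C^1([0,T])$ with $\alpha(0)=0$. Choose the subsequence so that
$$F\to-\dot\alpha-N(\alpha)-B_\alpha.$$
Lemma 9 gives $\alpha^J\to\alpha$. By Corollary 11(a), $m$ and $v$ converge to $\alpha$ locally uniformly on $(0,T]$.

Any continuous function on $(0,\infty)$ is within $1/j$ of such a path on $[1/j,j]$, for each $j$. A diagonal extraction finishes the proof. ∎

### 6.3. The double limit

Let $n<\infty$. Let $\xi^1,\dots,\xi^n$ be independent copies of a square integrable variable $\xi$. We have
$$
\mathbb E\sup_{t\ge0}\big|\langle k_J(t,\xi)\rangle-\mathbb Ek_J(t,\xi)\big|+a\,\mathbb E\int_0^\infty\big|\langle f_J(t,\xi)\rangle-\mathbb Ef_J(t,\xi)\big|\,dt\le2\Big(\frac{\mathbb E\xi^2}n\Big)^{1/2}. \tag{6.5}
$$
To see this, use $k_J(0,\cdot)=0$ to bound the supremum by the integral of the absolute value of the time derivative. Then bound the variance at each time with (4.5).

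*Proof of Theorem 3.*

**Step 1 (Sufficiency in (i)).** Write $y^{[r]}=\max(-r,\min(y,r))$. Under (2.5), replacing all initial coordinates $y$ by $y^{[n]}$ changes nothing with probability tending to one. Moreover,
$$
\frac1n\,\mathbb E\big(v_0^{[n]}\big)^2=\frac2n\int_0^nr\,\mathbb P(|v_0|>r)\,dr\to0,
$$
and likewise for $x_0$. By (6.5), up to $o_P(1)$ we may replace $K$ by $\mathbb Ek_J(\cdot,v_0^{[n]})$, and $\int\!F$ by $\int\mathbb Ef_J(\cdot,x_0^{[n]})$.

For $\chi=\arctan$ or $h$, the function $-\chi''$ is a probability density on $(0,\infty)$, and
$$
s\,\chi(y/s)=-\int_0^\infty y^{[sr]}\chi''(r)\,dr .
$$
By (2.5), the function $r\mapsto\mathbb Ev_0^{[r]}$ is bounded and tends to $\alpha_0$. Dominated convergence gives
$$s\,\mathbb E\arctan(v_0^{[n]}/s)\to\alpha_0\qquad\text{as }\min(n,s)\to\infty.$$
In the same way, $s\,\mathbb Eh(x_0^{[n]}/s)\to\beta_0$. With (4.4), this proves the first two conditions in (5.5).

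Finally $\mathsf T\to0$, so $\mathbb EG(0)=\mathsf G(J^{3/2})\to0$ by Lemma 12. Corollary 11(b) applies with $L=0$.

**Step 2 (Necessity in (i)).** By (4.6), we can choose $J=J_n$ growing so fast that
$$
K=\langle v_0\rangle(1-e^{-Jt})+o_P(1),\qquad F=\langle x_0\rangle e^{-at}+o_P(1),\qquad G=o_P(1).
$$
Suppose that the network is clamped on the stated solution along this sequence. Then (5.3) gives $A=\alpha-\alpha_0e^{-Jt}+o_P(1)$. Comparing (5.2) with the integrated form of (1.4), we obtain
$$
\big(\langle v_0\rangle-\alpha_0\big)(1-e^{-Jt})-\big(\langle x_0\rangle-\beta_0\big)\frac{1-e^{-at}}a=o_P(1).
$$
Evaluate this at $t=1$ and $t=2$. The matrix of the resulting linear system converges to an invertible matrix. So $(\langle v_0\rangle,\langle x_0\rangle)\to(\alpha_0,\beta_0)$ in probability, and the Kolmogorov-Feller theorem gives (2.5).

**Step 3 (Cauchy data).** Here $\mathsf T\to0$, so again $G=o_P(1)$. Put $y_i=v_0^i/n$, $y_i'=x_0^i/n$, $p_n=J^{1/2}/n$ and $q_n=J^{3/2}/n$. Then
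$$
K_\infty=\sum_ip_n\arctan(y_i/p_n),\qquad F(t)=\sum_iq_n\,h(e^{-at}y'_i/q_n).
$$

Fix $\delta>0$. The points with $|y_i|\le\delta$ or $|y_i'|\le\delta$ give centered contributions to $K$ and $F$ respectively, by symmetry. Since $\mathbb E[v_0^2\mathbf 1_{|v_0|\le\delta n}]\le\delta n$, estimate (6.5) bounds their contributions to $\sup_{t\ge0}|K|$ and $\|\int\!F\|$ by $C\sqrt\delta$ in expectation. The same bound holds for the corresponding parts of the Poisson sums, by the variance formula.

The remaining points converge in law to the restrictions of $\Pi$ and $\Pi'$ to $\{|y|>\delta\}$. Indeed, their numbers are binomial with means tending to $2/(\pi\delta)$, and their conditional densities converge. The summands converge locally uniformly in $y$, and uniformly in $t$.

Since $|k_J(t,v)|\le|v|$, it follows that $\|K\|$ is tight. Letting $\delta\to0$ [2, Theorem 3.2], we get
$$
\Big(K_\infty,\int\!F\Big)\to\Big(\Sigma_{\arctan}(p;\Pi),\ \int_0^{\,\cdot}e^{-as}\,\Sigma_h(qe^{as};\Pi')\,ds\Big)
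$$
in law in $\mathbb R\times C([0,T])$. The convergence of $v$ follows from Corollary 11(a) and the continuity of $\mathcal S$.

Finally, let $0<q<\infty$. If $\alpha$ were the voltage of a solution of (1.4), then $\Sigma_h(\cdot\,;\Pi')$ would be constant on $[q,\infty]$. But by dominated convergence,
$$
r^2\big(\Sigma_h(r;\Pi')-\Sigma_h(\infty;\Pi')\big)\to-\sum_{y\in\Pi'}y^3\qquad(r\to\infty).
$$
This limit is a nondegenerate stable variable of index $1/3$, so it is almost surely nonzero. ∎

### 6.4. The size of the constant in assumption (H)

*Proof of Proposition 4.* (i) Let $\varrho=(v_0^2+x_0^2)^{1/2}$. Outside a ball of radius $CJ^{1/3}$, the bound (1.3) gives $g^0\le e^{-c_1J(v^2+x^2)/2}$. For every $R$, therefore,
$$
\mathbb E\varrho^3\le R^3+C^3J\,\mathbb P(\varrho>R)+o(1).
$$
Tightness yields $\mathbb E\varrho^3=o(J)$. The family is thus admissible, and (4.6) gives (5.5) with $L=0$.

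(ii) Choose $R=R(J)$ with $J^{1/3}\ll R\ll\min(J,c_2(J))^{1/2}$. Let $Y$ equal $R$ with probability $J/R^3$, $-R/2$ with probability $2J/R^3$, and $0$ otherwise. Set
$$v_0=Y+\xi/\sqrt J,\qquad x_0=\xi'/\sqrt J,$$
where $\xi,\xi'$ are standard Gaussian and $Y,\xi,\xi'$ are independent.

These laws are centered, converge to $\delta_{(0,0)}$, and form an admissible family. Since $(v-Y)^2\ge v^2/2-R^2$, they satisfy (1.3) with $c_1=1/4$ and with the constant $1+R^2/2$. This constant is at most $c_2(J)$ for large $J$.

We have $\mathbb Ev_0^3=3J/4$, $\mathbb E|v_0|^3=O(J)$ and $\mathbb E|v_0|^5=O(JR^2)=o(J^2)$. By (4.6), $\|K\|$ is bounded. The Taylor expansion of the arctangent gives
$$
K_\infty=-\frac{\mathbb Ev_0^3}{3J}+O\Big(\frac{\mathbb E|v_0|^5}{J^2}\Big)\to-\frac14 .
$$
As $F=0$ and $G(0)\to0$, Corollary 11(a) concludes the proof. ∎

## 7. Discussion

The single-neuron description proposed in [11] holds for every integrable initial law, whatever the relative growth of size and coupling, and it fails just beyond that class. In all the limits found here a typical neuron still follows a common voltage. What is lost is the equation for that voltage, which a vanishing fraction of the cells can modify or dictate entirely. There is no conflict with the theorems of [3, 4, 5, 11], whose hypotheses exclude these data.

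The mean-field system tolerates heavier tails than the finite network. Positive and negative outliers cancel exactly in an expectation, down to tails of index $2/3$. In a finite sample they cancel only if the weak law of large numbers holds. This gap is the reason the two limits do not commute for Cauchy data.

Our results concern bounded time intervals and convergence in probability or in law. They do not describe the Hopf-Cole transform of the density, and the exponents are specific to the cubic nonlinearity. We have also not characterized the laws that are clamped on the exceptional paths $Ce^{-at/3}$.

Finally, outliers in the initial condition fade at rate $a$. Heavy-tailed input currents or jump noise would sustain them, and it would be interesting to know whether they produce permanent versions of the same three terms.
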